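# Exact orders of the error caused by bounding the conic index sets in a class of convex semi-infinite problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex semi-infinite problems whose lower level problems are quadratic programs over polyhedral cones, with fixed copositive Hessians and linear terms that depend affinely on $x\in\mathbb R^n$. The solution set is assumed to be nonempty and bounded. If only indices of norm at most $R$ are kept, the error in the optimal value either vanishes for large $R$ or is asymptotic to $\kappa R^{-\gamma}$. We find all possible exponents $\gamma$ for each $n$. They form a finite set, whose largest element is $2n-2$ when $n\ge2$. Over all dimensions, they are exactly the positive rationals for which no fractional part of $2^k\gamma$, $k\ge0$, exceeds $\gamma/2$. For a single lower level problem over an orthant, we also characterize the Hessians for which the error always vanishes for large $R$.

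**Keywords** Semi-Infinite Programming (SIP), noncompact index set, rate of convergence, copositive matrix, multiplier rule.

**AMS 2010 subject classifications** 90C34, 90C20, 90C25, 90C31.

## 1. Introduction

In Semi-Infinite Programming (SIP), a function of finitely many variables is minimized under constraints $f(x,t)\le0$, where $t$ runs over an infinite set. Most of the theory, and most numerical methods, require this set to be compact. Kostyukova, Tchemisova and Kurdina [9] studied a convex class, coming from parametric optimization, in which the index sets are polyhedral cones and the constraints are quadratic in the index. Their optimality criterion contains additional multipliers attached to directions at infinity. They gave an example where these multipliers are needed, and named two classes of matrices for which they can be dropped.

The obvious way to restore compactness is to keep only the indices with $\|t\|\le R$. We ask *at which rates the optimal value can then converge as $R\to\infty$*.

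Suppose that the solution set is nonempty and bounded. Then the error is either eventually zero or of exact order $R^{-\gamma}$, and we prove that the exponents which occur are precisely the elements of

$$
\Gamma=\{\gamma\in\mathbb Q:\ \gamma>0,\ \ \operatorname{fr}(2^k\gamma)\le\gamma/2\ \text{ for } k=0,1,2,\dots\}, \tag{1}
$$

where $\operatorname{fr}$ denotes the fractional part. Every rational $\gamma\ge2$ occurs, whereas the exponents below $2$ form an infinite nowhere dense subset of $[1,2)$. For instance, $4/3$ and $3/2$ occur, and no number between them does. We obtain the exact list in each dimension. For one lower level problem over an orthant, we also determine all matrices for which the multipliers at infinity are never needed.

For compact index sets, discretization rates were obtained by Still [14]; see also the survey [13]. A cutting plane rate for quadratic lower level problems is given in [4]. For general index sets, conditions for the convergence of the values of finite subproblems can be found in [2, 6]. Truncation is studied in [10] for conic problems whose infimum is not attained. There the minimizers escape to infinity, while here only the indices do. We know of no earlier description of the possible rates for unbounded index sets.

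Several of our tools have precedents. Finite descriptions of the value function of a copositive quadratic program and of its domain are known [5, 11]; we need a version that is uniform in $R$. Chains of squares produce the exponents $2^{-k}$ in error bounds [15, 16]. Replacing Puiseux series by their leading exponents is the basic device of tropical geometry, see [1]. For $\gamma<2$, condition (1) says that no shift of the binary expansion of $\gamma/2$ exceeds that expansion. Up to strictness, this is Parry's condition for $\beta$-expansions [12].

Section 2 states the problem, and Section 3 reduces it to a finite model. The possible exponents are found in Section 4. Section 5 treats the matrices for which no error arises. Section 6 contains examples and Section 7 concludes. Two auxiliary propositions are proved in the Appendix.

## 2. Problem statement

Let $J$ be a finite set and $\mathcal X\subset\mathbb R^n$ a polyhedron. Let $Y\subset\mathbb R^J_+$ be a nonempty polytope with vertices $y^{(i)}$, $i\in I$, on which no coordinate vanishes identically. Let $\Omega_j$, $j\in J\cup\{0\}$, be convex quadratic (possibly affine) functions on $\mathbb R^n$. For $j\in J$, let $K(j)\subset\mathbb R^p$ be a polyhedral cone and put

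$$
\Psi_j(x,t)=\tfrac12t^TD_jt+(c_j-A_j^Tx)^Tt,
$$

where $D_j$ is symmetric and $t^TD_jt\ge0$ on $K(j)$. The SIP problem of [9] is

$$
\begin{aligned}
\min_{x,\rho,\beta}\ \ &\Omega_0(x)+\beta\\
\text{s.t.}\ \ &\sum_{j\in J}y_j^{(i)}(\Omega_j(x)-\rho_j)\le\beta,\ i\in I;\quad x\in\mathcal X,\\
&\rho_j\le\Psi_j(x,t)\quad\forall t\in K(j),\ j\in J.
\end{aligned} \tag{2}
$$

It amounts to minimizing over $\mathcal X$ the convex function

$$
F(x)=\Omega_0(x)+\max_{i\in I}\sum_{j\in J}y_j^{(i)}\Big(\Omega_j(x)-\inf_{t\in K(j)}\Psi_j(x,t)\Big),
$$

with the convention $0\cdot\infty=0$. Throughout the paper we suppose that

**(H)** the value $v=\inf_{\mathcal X}F$ is finite, and the set $X^0$ of minimizers is nonempty and bounded.

The proof of the existence theorem in [9] shows that its hypotheses (A) and (B) imply (H).

Let $F_R$ be obtained from $F$ by replacing each $K(j)$ with $\{t\in K(j):\|t\|\le R\}$. The *truncation error*

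$$
e(R)=v-\inf_{\mathcal X}F_R
$$

is nonnegative and nonincreasing.

This error measures the failure of the classical multiplier rule. Let $x^0\in X^0$, and let $K_a(j)$ be the set of minimizers of $\Psi_j(x^0,\cdot)$ on $K(j)$. It is nonempty by the Frank–Wolfe theorem. Hence, for large $R$, we have $F_R(x^0)=v$, and $e(R)=0$ means that $x^0$ minimizes $F_R$. By Danskin's theorem, this happens for some $R$ if and only if there are $y\in Y$ attaining the maximum in $F(x^0)$ and $\bar t_j\in\operatorname{conv}K_a(j)$ such that

$$
\Big(\nabla\Omega_0(x^0)+\sum_{j\in J}y_j\big(\nabla\Omega_j(x^0)+A_j\bar t_j\big)\Big)^T(x-x^0)\ge0\quad\forall x\in\mathcal X. \tag{3}
$$

This is the criterion of [9] without directions at infinity, and with no bound on the number of active indices.

Our aims are:

- to find all possible orders of $e(R)$ when (3) fails;
- to find the matrices for which (3) never fails, in the case of one lower level problem over an orthant.

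We write $a_+=\max\{a,0\}$, and $f\asymp g$ if each of $f,g$ is at most a constant multiple of the other. We use two standard facts. A semialgebraic function of $R$ is, for large $R$, the sum of a convergent Puiseux series in $1/R$ (see [3]). The distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints (Hoffman's bound [8]).

## 3. A finite model of the truncated problem

We begin with an orthant. Let $D$ be a symmetric $p\times p$ matrix that is *copositive*, that is, $q(t):=\frac12t^TDt\ge0$ for $t\ge0$. Put

$$
\varphi_R(u)=\max\{u^Tt-q(t):\ t\ge0,\ \|t\|_1\le R\},\qquad\varphi=\sup_R\varphi_R .
$$

A *zero* of $D$ is a nonzero vector $\tau\ge0$ with $q(\tau)=0$. It minimizes $q$ on the orthant. Therefore, with $S=\operatorname{supp}\tau$, we have $D\tau\ge0$, $(D\tau)_S=0$ and $D_{SS}\succeq0$. A zero is *minimal* if no zero has a strictly smaller support. In this case $\ker D_{SS}$ is spanned by $\tau_S$, and every zero is a sum of minimal zeros [7]. Let $\mathcal Z$ be the finite set of minimal zeros with $\|\tau\|_1=1$.

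Let $\mathcal B$ consist of the empty set and all $B\subset\{1,\dots,p\}$ with $D_{BB}\succ0$. For $B\in\mathcal B$ and $\tau\in\mathcal Z\cup\{0\}$, define the finite convex functions

$$
\begin{aligned}
g_B(u)&=\max\{u^Tt-q(t):\ t\ge0,\ \operatorname{supp}t\subset B\},\\
\varphi^\tau(u)&=\max\{g_B(u):\ B\in\mathcal B,\ (D\tau)_B=0\},\\
G_R(u)&=\max\{\varphi^\tau(u)+R\,(u^T\tau)_+:\ \tau\in\mathcal Z\cup\{0\}\}.
\end{aligned}
$$

The next two propositions are proved in the Appendix.

**Proposition 1**
*On any bounded set of vectors $u$, we have $G_{R/2}\le\varphi_R\le G_R$ for all sufficiently large $R$.*

In particular, $\varphi=\varphi^0$ on the cone $U=\{u:u^T\tau\le0\ \forall\tau\in\mathcal Z\}$, and $\varphi=+\infty$ outside $U$.

**Proposition 2**
*Let $f(x)=\Omega(x)+g_B(u(x))$, where $\Omega$ is convex quadratic and $u(\cdot)$ is affine. For any point $x^0$, there are a linear form $\sigma$ and a finite set $\mathcal N$ of linear forms such that, for small $x$,*

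$$
f(x^0+x)=f(x^0)-\sigma(x)+Q(x),\qquad Q(x)\asymp\sum_{b\in\mathcal N}b(x)_+^2. \tag{4}
$$

We now return to problem (2).

**Proposition 3**
*There are finitely many functions $f_l$ of the form considered in Proposition 2, affine functions $a_l$, and a constant $C\ge1$ with the following properties. The functions*

$$
\Phi_R(x)=\max_l\,[\,f_l(x)+R\,a_l(x)_+]
$$

*increase to $F$. For large $R$, they attain their minima on $\mathcal X$, all minimizers lie in a fixed compact set, and $\varepsilon(R):=v-\min_{\mathcal X}\Phi_R$ satisfies*

$$
\varepsilon(CR)\le e(R)\le\varepsilon(R/C). \tag{5}
$$

*Moreover, $e(R)\to0$.*

*Proof.* Fix $i\in I$. The lower level terms in the $i$-th sum of $F_R$ add up to the maximum of $-\sum_jy_j^{(i)}\Psi_j(x,t_j)$ over the product of the cones $K(j)$, subject to $\max_j\|t_j\|\le R$.

Write this product cone as $M\mathbb R^m_+$. By Carathéodory's theorem, each of its elements $t$ is a nonnegative combination of linearly independent columns of $M$. So $t$ has a preimage in $\mathbb R^m_+$ whose norm is at most a constant times $\|t\|$. Hence the maximum lies between $\varphi_{R/C_1}(u(x))$ and $\varphi_{C_1R}(u(x))$ for a suitable copositive matrix, affine map $u(\cdot)$ and constant $C_1$.

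Apply Proposition 1, add $\Omega_0+\sum_jy_j^{(i)}\Omega_j$, and take the maximum over $i$. We obtain $\Phi_R$ and $C$ such that, on any bounded set and for large $R$,

$$
\Phi_{R/C}\le F_R\le\Phi_{CR}. \tag{6}
$$

Thus $\Phi_R$ increases to $F$, as $F_R$ does.

Let $V$ be a closed ball containing $X^0$ in its interior. The compact sets $\{x\in\mathcal X\cap\partial V:F_R(x)\le v\}$ decrease and have empty intersection, so they are eventually empty. Since $F_R\le v$ on $X^0$, convexity gives $\{x\in\mathcal X:F_R(x)\le v\}\subset V$ for large $R$. The same holds for $\Phi_R$, and (5) follows from (6). Finally, for $\delta>0$, the compact sets $\{x\in\mathcal X\cap V:F_R(x)\le v-\delta\}$ are also eventually empty. Hence $e(R)\to0$. $\square$

## 4. On the order of the truncation error

### 4.1. The exponents in a given dimension

Call a finite set $\Lambda\subset(0,\infty)$ *admissible* if every $w\in\Lambda$ satisfies

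$$
2w\in\Lambda\qquad\text{or}\qquad w-1\in\Lambda\cup\{0\}.
$$

Put $\Gamma_n=\{\max\Lambda:\ \Lambda\text{ is admissible},\ 1\le|\Lambda|\le n\}$. For example,

$$
\Gamma_1=\{1\},\qquad\Gamma_2=\{1,2\},\qquad\Gamma_3=\{1,\tfrac43,\tfrac32,2,3,4\}.
$$

**Theorem 1**
*(a) Suppose that problem (2), with $x\in\mathbb R^n$, satisfies (H). Then either $e(R)=0$ for all large $R$, or*

$$
e(R)=(\kappa+o(1))R^{-\gamma}\quad\text{with }\kappa>0,\ \gamma\in\Gamma_n .
$$

*(b) Every $\gamma\in\Gamma_n$ is the exponent of a problem with a unique minimizer in which $\mathcal X=\mathbb R^n$, $|J|=1$, $Y=\{1\}$, all $\Omega_j$ vanish, the cone is $\mathbb R^{3n}_+$, and the entries of $D$ are $0$ or $1$.*

*Proof of (a).* The function $e$ is semialgebraic and tends to zero. If it is not eventually zero, then $e(R)\sim\kappa R^{-\gamma}$ with $\kappa,\gamma>0$, and $\varepsilon(R)\asymp R^{-\gamma}$ by (5). We must show that $\gamma\in\Gamma_n$.

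*Step 1. The curve of minimizers.* Let $x(R)$ be the minimizer of $\Phi_R$ on $\mathcal X$ of least norm. This curve is semialgebraic and bounded, so it has a limit. At the limit, $\Phi_{R'}\le v$ for every $R'$, so the limit belongs to $X^0$. After a translation we may assume that the limit is $0$ and that $v=0$. Then $f_l(0)\le0$ and $a_l(0)\le0$ for all $l$. Call $l$ *active* if $f_l(0)=0$. Active indices exist, because $F(0)=0$.

Expand $x(R)$ in a Puiseux series, and select the vector coefficients that do not lie in the span of the preceding ones. Denote them by $d_1,\dots,d_m$, where $m\le n$. They multiply powers $R^{-w_i}$ with $0<w_1<\dots<w_m$.

For a linear form $b$, let $\iota(b)$ be the least $i$ with $b(d_i)\ne0$. Then

$$
b(x(R))\sim b(d_{\iota(b)})\,R^{-w_{\iota(b)}} .
$$

If there is no such $i$, then $b(x(R))=0$ for large $R$. Call $b$ *positive* if $\iota(b)$ exists and $b(d_{\iota(b)})>0$. An affine function $a_l$ is called positive if $a_l(0)=0$ and it is positive as a linear form.

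*Step 2. Inequalities between the exponents.* Let $l$ be active, and let $\sigma_l,Q_l,\mathcal N_l$ be given by (4) at the origin. Since $\Phi_R(x(R))=-\varepsilon(R)$, for large $R$ we have

$$
\varepsilon(R)+Q_l(x(R))+R\,a_l(x(R))_+\le\sigma_l(x(R)).
$$

All terms on the left are nonnegative. Hence $\sigma_l$ is positive, and $k(l):=\iota(\sigma_l)$ satisfies $w_{k(l)}\le\gamma$. For inactive $l$, we have $R\,a_l(x(R))_+=O(1)$. Comparing orders, we see that $\omega=w$ solves the system

$$
\begin{aligned}
&0\le\omega_1\le\dots\le\omega_m,\\
&2\omega_{\iota(b)}\ge\omega_{k(l)} &&(l\text{ active},\ b\in\mathcal N_l\text{ positive}),\\
&\omega_{\iota(a_l)}\ge\omega_{k(l)}+1 &&(l\text{ active},\ a_l\text{ positive}),\\
&\omega_{\iota(a_l)}\ge1 &&(l\text{ inactive},\ a_l\text{ positive}).
\end{aligned} \tag{7}
$$

Let $k$ be the largest of the indices $k(l)$. Then $w_k\le\gamma$.

*Step 3. Every solution $\omega$ of (7) satisfies $\omega_k\ge\gamma$.* Fix a small $\lambda>0$ and consider the bounded curve

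$$
z=z(R)=\sum_{i=1}^m\lambda^iR^{-\omega_i}d_i,\qquad R\ge1.
$$

Since the $\omega_i$ are nondecreasing, a linear form $b$ with $\iota=\iota(b)$ satisfies

$$
b(z)=\lambda^{\iota}R^{-\omega_\iota}\big(b(d_\iota)+O(\lambda)\big)
$$

uniformly in $R\ge1$. If $\iota(b)$ does not exist, then $b(z)=0$.

Only finitely many forms matter: the $\sigma_l$, the elements of the sets $\mathcal N_l$, the $a_l$ with $a_l(0)=0$, and the constraints of $\mathcal X$ that are active at $0$. For small $\lambda$, each of them has the same sign at $z$ as it eventually has at $x(R)$, and its order is $R^{-\omega_\iota}$. So $z$ belongs to the tangent cone of $\mathcal X$ at $0$. By (7), there is also a constant $M$ such that, for all $R\ge1$,

- $\sum_{b\in\mathcal N_l}b(z)_+^2\le M\sigma_l(z)$ if $l$ is active;
- $R\,a_l(z)_+\le M\sigma_l(z)$ if $l$ is active and $a_l(0)=0$;
- $R\,a_l(z)_+\le M$ if $l$ is inactive and $a_l(0)=0$.

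Now fix a small $\theta>0$, independent of $R$. Then $\theta z\in\mathcal X$, the expansions (4) are valid at $\theta z$, and $a_l(\theta z)<0$ whenever $a_l(0)<0$. For active $l$, we get

$$
f_l(\theta z)+\theta R\,a_l(\theta z)_+\le\big(-\theta+O(\theta^2)\big)\sigma_l(z)\le-\tfrac\theta2\,\sigma_l(z).
$$

For inactive $l$, the left side is at most $f_l(\theta z)+\theta^2M\le\frac12f_l(0)<0$. Consequently, $\varepsilon(\theta R)\ge-\Phi_{\theta R}(\theta z)\ge cR^{-\omega_k}$ for some $c>0$ and all large $R$. This gives $\gamma\le\omega_k$.

*Step 4. A minimal solution.* Among the solutions of (7) with $\omega\le w$, choose one with the least sum of coordinates. By Steps 2 and 3, $\omega_k=\gamma$. Let $\Lambda$ be the set of values $\omega_i$ lying in $(0,\gamma]$. Then $|\Lambda|\le n$ and $\max\Lambda=\gamma$.

Take $s\in\Lambda$, and decrease all coordinates equal to $s$ by the same small amount. The first line of (7) remains valid. By minimality, some inequality in the other lines must be an equality at $\omega$, with the coordinate on its left side equal to $s$. Thus $2s=\omega_{k(l)}$, or $s-1=\omega_{k(l)}$, or $s=1$. Since $0\le\omega_{k(l)}\le\gamma$, the set $\Lambda$ is admissible. This proves (a).

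*Proof of (b).* Let $\Lambda$ be admissible, with $|\Lambda|\le n$ and $\max\Lambda=\gamma$. List its elements, with repetitions if necessary, as $w_1=\gamma,w_2,\dots,w_n$. Put $w_0=0$ and $x_0=1$. For each $i\ge1$, choose $\nu(i)\in\{0,\dots,n\}$ such that $w_{\nu(i)}=2w_i$ (*type 1*) or $w_{\nu(i)}=w_i-1$ (*type 2*).

For each $i$, introduce two blocks of lower level variables.

- The first block has one variable. Its diagonal entry in $D$ is $1$, and its component of $u(x)=A^Tx-c$ is $1-x_i$.
- The second block has two variables, with components $(1-x_{\nu(i)},\,x_i)$. Its diagonal block in $D$ is $\operatorname{diag}(1,1)$ for type 1 and $\operatorname{diag}(1,0)$ for type 2.

All entries of $D$ between different blocks equal $1$. Then every set in $\mathcal B$ lies within one block, and the minimal zeros are the unit vectors at the zero diagonal entries. Put $\chi(\xi)=\frac12(1-\xi)_+^2$. The model $\Phi_R(x)=G_R(u(x))$ is the maximum of the functions

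$$
\chi(x_i),\qquad\chi(x_{\nu(i)})+\tfrac12(x_i)_+^2\ \ (\text{type 1}),\qquad\chi(x_{\nu(i)})+R\,(x_i)_+\ \ (\text{type 2}).
$$

In particular, $F(0)=\frac12$.

Suppose that $\Phi_R(x)\le\frac12$. Then $x\ge0$. Since $\chi(\xi)\ge\frac12-\xi$, the numbers $\xi_i=R^{w_i}x_i$ satisfy $\xi_0=1$ and

$$
\xi_i^2\le2\xi_{\nu(i)}\ \ (\text{type 1}),\qquad\xi_i\le\xi_{\nu(i)}\ \ (\text{type 2}).
$$

If $\max_i\xi_i>2$, choose a maximizing index with the least $w_i$. Either inequality then gives a contradiction. Hence $0\le x_i\le2R^{-w_i}$ for all $i$.

Letting $R\to\infty$ shows that $0$ is the only point with $F\le\frac12$. So it is the unique minimizer, and $v=\frac12$. The bound $\Phi_R(x)\ge\frac12-x_1$ now yields $\varepsilon(R)\le2R^{-\gamma}$.

Conversely, let $R\ge1$ and $x_i=\frac12R^{-w_i}$ for $i\ge1$. Since $\chi(\xi)\le\frac12-\frac\xi2$ on $[0,1]$, we have $\chi(x_i)\le\frac12-\frac14R^{-w_i}$ for $i=0,\dots,n$. The term $\frac12x_i^2$ for type 1 and the term $\frac R4x_i$ for type 2 both equal $\frac18R^{-w_{\nu(i)}}$. As all $w_i\le\gamma$, we obtain

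$$
\Phi_{R/4}(x)\le\tfrac12-\tfrac18R^{-\gamma}. \tag{8}
$$

Thus $\varepsilon(R)\asymp R^{-\gamma}$, and (5) completes the proof. $\square$

**Corollary 1**
*For problems (2) with $x\in\mathbb R^n$ that satisfy (H) and have a strongly convex $\Omega_0$, the possible exponents are exactly $1$ and the positive even integers not exceeding $2n-2$.*

*Proof.* In this case $Q_l(x)\ge c\|x\|^2$, so the forms $\pm x_1,\dots,\pm x_n$ may be included in each $\mathcal N_l$. One of them is positive with $\iota=1$. Then (7) gives $2\omega_1\ge\gamma$, whence $\Lambda\subset[\gamma/2,\gamma]$.

An element above $\gamma/2$ cannot be doubled within $\Lambda$. So unit steps down from $\gamma$ lead either to $\gamma/2$ or to $0$. In the first case, $\gamma$ is even and $\gamma/2+1\le n$. In the second, $\gamma$ is an integer and $1\in\Lambda$, so $\gamma\le\min\{2,n\}$.

Conversely, use the construction of part (b) with $\Lambda=\{1\}$ or $\Lambda=\{r,r+1,\dots,2r\}$, $1\le r\le n-1$, and put $\Omega_0(x)=\|x\|^2/(4n)$. This preserves $v$ and cannot increase the error. At the point used in (8), it adds at most $R^{-\gamma}/16$. $\square$

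### 4.2. Arithmetic description of the exponents

**Theorem 2**
*Each set $\Gamma_n$ is finite, and $\max\Gamma_n=2n-2$ for $n\ge2$. The union of the sets $\Gamma_n$ is the set $\Gamma$ in (1). It contains every rational $\gamma\ge2$, and it does not meet $(0,1)$ or $(\frac43,\frac32)$. The set $\Gamma\cap[1,2]$ is infinite, and its closure has Lebesgue measure zero.*

*Proof.* Let $\Lambda$ be admissible, with $|\Lambda|\le n$ and maximum $\gamma$. For each element, fix a permitted move $w\mapsto2w$ or $w\mapsto w-1$, and follow these moves from $\gamma$. Within $n$ moves the path either stops at $0$ or closes a cycle, and a cycle must contain a doubling. In both cases $\gamma$ solves a nontrivial linear equation with integer coefficients, determined by the pattern of moves. Hence $\Gamma_n$ is a finite set of rationals.

If $\gamma>1$, the path begins with the positive numbers $\gamma,\gamma-1,\dots,\gamma-\lceil\gamma/2\rceil$. Thus $\lceil\gamma/2\rceil+1\le n$, which gives $\gamma\le2n-2$. Equality holds for $\Lambda=\{n-1,\dots,2n-2\}$.

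The element at which the $(k+1)$-st doubling takes place lies in $(0,\gamma/2]$ and is congruent to $2^k\gamma$ modulo $1$. If there is no such doubling, the path stops at $0$ and $2^k\gamma$ is an integer. In either case $\operatorname{fr}(2^k\gamma)\le\gamma/2$, so $\gamma\in\Gamma$.

Conversely, let $\gamma\in\Gamma$. Starting from $\gamma$, subtract $1$ whenever $w\ge1$, and double whenever $0<w<1$. Only the numbers $\operatorname{fr}(2^k\gamma)$ are doubled, so the path stays in $[0,\gamma]$. Its denominators are bounded. Therefore its positive elements form a finite admissible set with maximum $\gamma$.

Condition (1) is automatic for $\gamma\ge2$. It fails with $k=0$ for $\gamma<1$, and with $k=1$ for $\frac43<\gamma<\frac32$. It holds for all numbers $1+2^{-r}$, $r\ge1$. Finally, if $\gamma<2$ lies in the closure of $\Gamma$, then the sequence $\operatorname{fr}(2^k\gamma)$ avoids the open interval $(\gamma/2,1)$. For almost every $\gamma$, this sequence is dense in $[0,1]$ by Borel's normal number theorem. $\square$

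We end the section with three remarks.

1. Under (H), if $n\ge2$ and $e(R)=o(R^{2-2n})$, then truncation is exact for large $R$ and the classical rule (3) holds.
2. If the exponent is $\gamma$, then any discretization of (2) with error at most $\delta$ must use an index of norm at least $(1+o(1))(\kappa/\delta)^{1/\gamma}$ as $\delta\to0$.
3. Boundedness of $X^0$ cannot be omitted. For $F(x)=\max\{-x_1,\ x_2+\sup_{t\ge0}x_1t\}$, the minimum $0$ is attained, but every $F_R$ is unbounded below.

## 5. Matrices for which truncation is always exact

Consider the case of one lower level problem over $\mathbb R^p_+$:

$$
\min_{x\in\mathcal X}\ \Omega(x)+\varphi(u(x)),\qquad u(x)=A^Tx-c. \tag{9}
$$

The two classes named in [9] are the strictly copositive and the positive semidefinite matrices. Both consist of *copositive-plus* matrices, that is, copositive matrices whose zeros lie in the kernel. The full class is larger.

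**Theorem 3**
*Let $D$ be copositive. Every problem (9) with this matrix that satisfies (H) has $e(R)=0$ for large $R$ if and only if both of the following conditions hold:*

*(a) $D=P+N$, where $P$ is copositive-plus and $N$ is symmetric with nonnegative entries;*

*(b) if $\tau$ is a minimal zero and $(D\tau)_i>0$, then there is a zero $z$ with $i\in\operatorname{supp}z\subset\operatorname{supp}\tau\cup\{i\}$.*

*Otherwise, some problem (9) with $n=1$ satisfying (H) has exponent $1$.*

*Proof.* Put $U_\tau=\{u\in U:u^T\tau=0\}$. We show that both sides of the equivalence amount to the condition

$$
\varphi^\tau=\varphi^0\ \text{ on }U_\tau\quad\text{for every }\tau\in\mathcal Z. \tag{10}
$$

Here we may take $\Phi_R=\Omega+G_R\circ u$. Note also that, for $u\in U$, the number $\varphi^\tau(u)$ is the maximum of $u^Tt-q(t)$ over all $t\ge0$ with $t^TD\tau=0$. This follows from Proposition 1, applied to a principal submatrix.

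*Step 1. Exactness is equivalent to (10).* Assume (10), and let $x$ range over a bounded subset of $\mathcal X$. If $u(x)\in U$, then $\Phi_R(x)=F(x)\ge v$. Otherwise, let $\tau\in\mathcal Z$ give the largest value $\eta=u(x)^T\tau>0$. By Hoffman's bound, $u(x)$ is within $O(\eta)$ of $U_\tau$, and $x$ is within $O(\eta)$ of a point $x'\in\mathcal X$ with $u(x')\in U$. Finite convex functions are Lipschitz on bounded sets, so

$$
\Phi_R(x)\ge\Omega(x)+\varphi^\tau(u(x))+R\eta\ge F(x')+(R-O(1))\eta\ge v
$$

for large $R$. Hence $e(R)=0$ eventually, by Proposition 3.

Suppose now that $\varphi^\tau(u^0)<\varphi^0(u^0)$ for some $u^0\in U_\tau$. After slightly decreasing the coordinates of $u^0$ outside $\operatorname{supp}\tau$, we may assume that $\zeta^Tu^0<0$ for all other $\zeta\in\mathcal Z$. Take $\mathcal X=\mathbb R$, $u(x)=u^0+x\tau$ and $\Omega(x)=-Lx$, where $L$ exceeds the right derivative of $\varphi^0(u(x))$ at $0$. The unique minimizer is $x=0$.

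At $x=\theta/R$, the term of $\Phi_R$ belonging to $\tau$ tends to $\varphi^\tau(u^0)+\theta\|\tau\|^2$. This is less than $v$ for small $\theta>0$. All other terms are at most $v-c/R$ with $c>0$. So the error does not vanish, and its exponent is $1$ by Theorem 1.

For the remaining steps, fix $\tau\in\mathcal Z$. Put $S=\operatorname{supp}\tau$ and $E=\operatorname{supp}D\tau$, and let $H\supset S$ be the complement of $E$. When (b) holds, choose for each $i\in E$ a zero $z^i$ supported in $S\cup\{i\}$ with $z^i_i=1$, and put

$$
\pi t=t-\sum_{i\in E}t_iz^i .
$$

For $t\ge0$ and large $s$, the vector $t'=\pi t+s\tau$ is nonnegative, is supported in $H$, and agrees with $t$ on $H\setminus S$.

*Step 2. Conditions (a) and (b) imply (10).* Every zero of $D$ is a zero of $P$, so it lies in $\ker P$. Hence $t'^TPt'=t^TPt$. Also $(N\tau)_H=(D\tau)_H=0$, which gives $N_{HS}=0$ and $t'^TNt'\le t^TNt$. Thus $q(t')\le q(t)$. For $u\in U_\tau$ we have $u^Tt'\ge u^Tt$, and (10) follows.

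*Step 3. Condition (10) passes to principal submatrices and implies (b).* Let $\operatorname{supp}\tau\subset T$, and let $u\in\mathbb R^T$ belong to the set $U_\tau$ of $D_{TT}$. Extend $u$ by the value $-L$ outside $T$. For large $L$, the extension belongs to the set $U_\tau$ of $D$, and $g_B$ takes the value $g_{B\cap T}(u)$ there. So (10) holds for $D_{TT}$.

If (b) failed for $i\in E$, take $T=S\cup\{i\}$. The unit vector $\mathbf e_i$ would then lie in $U_\tau$, with $\varphi(\mathbf e_i)>0=\varphi^\tau(\mathbf e_i)$. This proves (b).

The zero $z^i$ is unique. Indeed, $q$ is convex on the set of vectors supported in $S\cup\{i\}$ with $t_i=1$, so it vanishes on the segment joining two such zeros. They therefore differ by an element $s\tau$ of $\ker D_{SS}$. But $q(z^i+s\tau)=s(D\tau)_i$, so $s=0$.

*Step 4. Under (10), the matrix $N'=D-\pi^TD\pi$ is nonnegative.* Direct calculation gives $N'_{HH}=0$, $N'_{mi}=(Dz^i)_m\ge0$ and $N'_{ii}=0$ for $m\in H$, $i\in E$. To treat the remaining entries, we pass to the principal submatrix on $S\cup E$. So assume in this step that $H=S$.

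The vector $-\sum_{i\in E}\mathbf e_i$ is interior to $U_\tau$ within the hyperplane $\tau^\perp$. Hence $U_\tau$ is cut out of this hyperplane by those $\zeta\in\mathcal Z\setminus\{\tau\}$ that define its facets. Take such a $\zeta$ and a relative interior point $u$ of its facet.

Suppose that $\zeta_i,\zeta_j>0$ for two distinct $i,j\in E$, and put $\xi=\zeta_j\mathbf e_i-\zeta_i\mathbf e_j$. For small $|s|$, we have $u+s\xi\in U_\tau$. Since $\varphi^\tau(u)$ depends only on $u_S$, condition (10) gives $\varphi(u+s\xi)=\varphi(u)$.

By (10) for $\zeta$, the value $\varphi(u)$ is attained at some $t$ with $t^TD\zeta=0$. Replacing $t$ with $t+\zeta$, we may assume that $t_i>0$. The inequality $\varphi(u+s\xi)\ge\varphi(u)+s\xi^Tt$ shows that $\xi^Tt=0$, so $t$ also attains $\varphi(u+s\xi)$. Stationarity in $t_i$ gives $u_i+s\zeta_j=(Dt)_i$ for all small $s$, which is impossible.

Thus each facet is defined by a multiple of some $z^i$. In particular, $U_\tau$ contains every vector orthogonal to $\tau$ and to all $z^i$. The matrix $P'=\pi^TD\pi$ is positive semidefinite, agrees with $D$ on $S\times S$, and annihilates $\tau$ and all $z^i$. For $t\ge0$, it follows that $P't\in U_\tau$ and

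$$
t^TP't-q(t)\le\varphi(P't)=\varphi^\tau(P't)\le\tfrac12t^TP't .
$$

This says that $t^TN't\ge0$. Taking $t=\mathbf e_i+\mathbf e_j$, we obtain $N'_{ij}\ge0$ for $i,j\in E$.

*Step 5. Condition (10) implies (a).* We use induction on $p$. If $D\tau=0$ for all $\tau\in\mathcal Z$, then $D$ is copositive-plus. Otherwise, choose $\tau$ with $E\ne\emptyset$. By Step 3 and the induction hypothesis, $D_{HH}=P_0+N_0$ as in (a). As in Step 2, $P_0\tau_H=0$ and $(N_0)_{HS}=0$. Regarding $\pi$ as a map into $\mathbb R^H$, we have

$$
D=\pi^TP_0\pi+(\pi^TN_0\pi+N').
$$

Here $\pi^TN_0\pi$ is $N_0$ bordered by zeros, so the matrix in parentheses is nonnegative. For $t\ge0$, we have $P_0\pi t=P_0t'$ and $t^T\pi^TP_0\pi t=t'^TP_0t'$ with $t'\ge0$. Hence $\pi^TP_0\pi$ is copositive-plus. $\square$

The matrix $\begin{pmatrix}0&b\\b&1\end{pmatrix}$, $b>0$, from the example in [9] satisfies (a) but not (b). The forms $t_1t_2$ and $(t_1-t_2+t_3)^2+t_1t_3$ satisfy both conditions, although their matrices are not copositive-plus.

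## 6. Example

We exhibit the two endpoints of the gap $(\frac43,\frac32)$. Let $\mathcal X=\mathbb R^3$, let $Y$ be a unit simplex, and let $p=1$, $K(j)=\mathbb R_+$, $D_j=0$. Truncation turns a term $\sup_{t\ge0}x_it$ into $R(x_i)_+$. Consider the two problems with

$$
\begin{aligned}
F_R^{(1)}(x)&=x_3^2-x_1+\max\{0,\ R(x_1)_+-x_2,\ x_2^2-x_3\},\\
F_R^{(2)}(x)&=-x_1+\max\{0,\ R(x_1)_+-x_2,\ x_2^2-x_3,\ R(x_3)_+-1\}.
\end{aligned}
$$

Both untruncated problems have the unique minimizer $0$ and the value $0$. Let $R\ge4$.

The first function is minimized at $x=(s/R,\,s,\,s^2)$, where $s=(4R)^{-1/3}$. Indeed, all terms in the maximum vanish there, and stationarity holds with the weights $1/R$ and $2s^2$ on the nonconstant terms.

The second is minimized at $x=(R^{-3/2},R^{-1/2},R^{-1})$, with the weights $R^{-1}$, $\frac12R^{-1/2}$ and $\frac12R^{-3/2}$. In both cases the weights sum to less than $1$, and the remainder goes to the constant term. Therefore,

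$$
e^{(1)}(R)=3\,(4R)^{-4/3},\qquad e^{(2)}(R)=R^{-3/2}.
$$

The decay exponents of the coordinates form the admissible sets $\{\frac43,\frac13,\frac23\}$ and $\{\frac32,\frac12,1\}$. By Theorems 1 and 2, no problem (2) satisfying (H), in any dimension, converges at an intermediate rate.

Since $D_j=0$ here, the examples also show why Theorem 3 is restricted to one lower level problem. When some weights $y_j$ are forced to vanish, positive semidefiniteness does not guarantee the rule (3). The remark on semidefinite matrices in [9] needs this qualification.

## 7. Conclusion

For problems (2) with a nonempty bounded solution set, we have found every possible order of the truncation error in every dimension. Two operations generate the exponents: a quadratic term halves an exponent, and a direction at infinity increases it by one. No intermediate exponent can exceed the final one, and this restriction creates the gaps below $2$.

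The order theorem covers arbitrary polyhedral cones. The matrix characterization is proved for orthants only, and its analogue for general polyhedral cones is left open.

## Appendix

*Proof of Proposition 1.* Let $B\in\mathcal B$ and $(D\tau)_B=0$. The maximizer $t$ in the definition of $g_B(u)$ stays bounded when $u$ does. For large $R$, both $t$ and $t+\frac R2\tau$ are feasible for $\varphi_R$, and $q$ takes the same value at them. Hence $G_{R/2}\le\varphi_R$.

For the other inequality, choose a maximizer $t$ for $\varphi_R(u)$ with minimal support $S$. The case $t=0$ is trivial. Suppose that $d\ne0$ is supported in $S$ and that $t\pm sd$ is feasible for small $s$. We claim that $q(d)>0$. Otherwise the objective is convex on the line $t+\mathbb Rd$ and has a local maximum at $t$, so, being quadratic, it is constant there. Choose the sign of $d$ so that $\sum_id_i\le0$. Moving along $d$ until a coordinate vanishes then gives a maximizer with smaller support.

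If $\|t\|_1<R$, the claim shows that $S\in\mathcal B$, and so $\varphi_R(u)\le g_S(u)\le G_R(u)$.

If $\|t\|_1=R$, the claim shows that $q$ is positive definite on the hyperplane $\{d\in\mathbb R^S:\sum_id_i=0\}$. There is also $\mu\ge0$ with $(Dt)_i=u_i-\mu$ for $i\in S$. From $\mu R=u^Tt-2q(t)\le R\|u\|_\infty$, we get

$$
\|D_{SS}(t_S/R)\|_\infty\le2\|u\|_\infty/R .
$$

There are finitely many sets $S$. By compactness, for large $R$ this inequality forces $\ker D_{SS}$ to contain a point $\tau$ of the unit simplex. Since $\tau$ lies outside the above hyperplane, $D_{SS}$ is positive semidefinite with kernel $\mathbb R\tau$. In particular, $\tau\in\mathcal Z$.

Write $t=t'+s\tau$ with $t'\ge0$ and $s$ as large as possible. Then $0\le s\le R$, and $B=\operatorname{supp}t'\subset S$ does not contain $\operatorname{supp}\tau$. Hence $B\in\mathcal B$ and $(D\tau)_B=0$, and

$$
\varphi_R(u)=u^Tt'-q(t')+s\,u^T\tau\le g_B(u)+R\,(u^T\tau)_+\le G_R(u).\qquad\square
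$$

*Proof of Proposition 2.* Expansions of the form (4) are preserved by sums and affine substitutions. They hold for convex quadratic functions, since $b^2=b_+^2+(-b)_+^2$. It remains to expand $g_B$ at a point $u$.

Let $\bar t$ be the maximizer for $g_B(u)$, and let $\mu=(D\bar t-u)_B\ge0$. Put $B_+=\operatorname{supp}\bar t$ and $B_0=\{i\in B:\bar t_i=\mu_i=0\}$, and define

$$
Q(h)=\max\{h^Td-q(d):\ \operatorname{supp}d\subset B_+\cup B_0,\ d_{B_0}\ge0\}.
$$

The maximizer $d$ is $O(\|h\|)$. For small $h$, the vector $\bar t+d$ therefore satisfies the Karush–Kuhn–Tucker conditions for $g_B(u+h)$, with the multiplier $\mu+(Dd-h)_B$. Since $\mu^Td_B=0$, we obtain

$$
g_B(u+h)=g_B(u)+\bar t^{\,T}h+Q(h).
$$

Finally, $q(d)\asymp\|d\|^2$ on $\mathbb R^B$. Maximizing coordinate by coordinate gives

$$
Q(h)\asymp\sum_{i\in B_+}h_i^2+\sum_{i\in B_0}(h_i)_+^2 .\qquad\square
$$
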